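# Nearly Optimal Adaptive Cascade Submodular Maximization under a Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive cascade submodular maximization, a policy selects items one at a time and observes their random states, and each selection may end the process. Tang and Yuan gave a 0.12 approximation for this problem and left open its extension to a cardinality constraint. We determine the approximability of the constrained problem to within one percent. For every adaptive monotone and adaptive submodular function, with arbitrary correlations and arbitrary continuation probabilities, we give a polynomial-time 0.495 approximation. We also prove that no constant above 1/2 is achievable unless NP ⊆ BPP, even if only one item can end the process. Thus the ratio $1-1/e$ of adaptive greedy selection does not carry over to the cascade model. More generally, when a policy with $n\le k$ selections competes with an optimum that has $k$, the threshold is within one percent of $n/(n+k)$. For $n\le 0.6k$ and large $k$, it is exactly $n/(n+k)$.

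## 1. Introduction

The greedy algorithm maximizes a monotone submodular function under a cardinality constraint within a factor $1-1/e$ (Nemhauser et al. 1978), and this factor is optimal unless P = NP (Feige 1998). Golovin and Krause (2011a) showed that the same guarantee holds when items have random, possibly correlated states that are revealed upon selection, provided that the utility is adaptive submodular.

Tang and Yuan (2021a) added the risk that the process ends early. After item $i$ is selected, selection goes on only with a *continuation probability* $\delta_i$. They obtained a 0.12 approximation under a stronger assumption, adaptive cascade submodularity, and named the cardinality constraint as the next problem. The two restrictions often appear together.

**Example 1:** An online survey may contain at most $k$ questions. Each answer guides the choice of the next question, and a sensitive question is more likely to drive the respondent away.

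**Example 2:** A feed reserves $k$ positions for advertisements or recommendations. The platform fills them as it observes the user's reactions, and a poor choice may end the session.

In both examples a policy spends two resources: slots, which run out at a known time, and patience, which runs out at a random time. Let $OPT_k$ be the best expected utility attainable with $k$ slots. Our results are as follows.

- **A policy.** For $n\le k$, a simple randomized greedy policy selects at most $n$ items and earns at least $(0.9906-O(1/k))\frac{n}{n+k}OPT_k$. For $n\le0.6k$, it earns at least $(1-O(1/k))\frac{n}{n+k}OPT_k$ (Corollary 1). It uses only the current marginal utilities.
- **A 0.495 approximation** for every cardinality constraint (Corollary 2). This includes the problem of Tang and Yuan and does not need their additional assumption.
- **Matching hardness.** For any fixed ratio $n/k\le1$, no polynomial-time policy beats $n/(n+k)$ by a constant unless NP ⊆ BPP (Theorem 2).

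At $n=k$, the best ratio therefore lies in $[0.495,\,0.5]$. We do not close this last gap.

## 2. Related Work

The cascade model of user behavior is due to Craswell et al. (2008), and Kempe and Mahdian (2008) studied slot allocation in it with additive utilities. For submodular utilities, Tang and Yuan (2021b) considered non-adaptive sequences of bounded length, allowing continuation to depend on the response. They obtained a ratio close to $(1-1/e)/4$ and showed hardness beyond $1-1/e$. The closest work to ours is Tang and Yuan (2021a). We know of no published guarantee for their adaptive problem with a cardinality constraint.

Without termination, Golovin and Krause (2011b) treat matroid constraints, and Asadpour and Nazerzadeh (2016) treat independent states. Rubinstein and Zhao (2022) analyze the greedy algorithm under a random cardinality budget.

Several of our tools are borrowed. Lemma 1 is the policy concatenation argument of Golovin and Krause. Comparing two solutions level by level is in the spirit of the analysis of min-sum set cover by Feige et al. (2004). Our hard instances use the secret sharing schemes of Shamir (1979) and Ito et al. (1987). Golovin and Krause (2011a) already used a form of secret sharing to prove hardness in the *absence* of adaptive submodularity, whereas our construction must preserve that property. The loss of a factor two from a forced order resembles the one in online submodular welfare (Kapralov et al. 2013), although here the whole instance is known in advance.

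## 3. Preliminaries

### 3.1. Items and States

There is a set $E$ of $m$ items and a finite set $O$ of states. A realization $\Phi:E\to O$ is drawn from a known prior, which may be correlated. Selecting $i$ reveals $\Phi_i$. The process then stays *live* with probability $\delta_i\in[0,1]$, independently of everything else. We write $\varepsilon_i=1-\delta_i$.

A *partial realization* $\psi$ records the states of a set $\mathrm{dom}(\psi)$ of items. We write $\Phi\sim\psi$ if $\Phi$ agrees with $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Only partial realizations of positive probability are considered.

### 3.2. Policies and Problem Formulation

While the process is live, a policy either stops or selects another item, based on its observations and its own randomness. Given a utility $f:2^E\times O^E\to\mathbb R_{\ge0}$, let $f_{avg}(\pi)=\mathbb E[f(S,\Phi)]$, where $S$ is the set selected by $\pi$. The item that ends the process belongs to $S$. A policy that stops while the process is live also keeps its utility, a case that the displayed objective of Tang and Yuan (2021a) leaves out. Define
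$$OPT_k=\max\{f_{avg}(\pi):\ \pi\text{ always selects at most }k\text{ items}\}.$$
The maximum is attained by a deterministic policy $\pi^{opt}$. Any $k\ge m$ gives the unconstrained problem.

### 3.3. Adaptive Submodularity and Monotonicity

Let
$$\Delta(i\mid\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)\cup\{i\},\Phi)-f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi\big].$$
An algorithm may evaluate $\Delta(i\mid\psi)$ and sample the state of an item conditioned on $\psi$.

**Definition 1** (Golovin and Krause 2011a). The function $f$ is *adaptive monotone* if $\Delta(i\mid\psi)\ge0$ always holds. It is *adaptive submodular* if $\Delta(i\mid\psi)\ge\Delta(i\mid\psi')$ whenever $\psi\subseteq\psi'$.

We assume both properties throughout. They follow from the assumptions of Tang and Yuan (2021a, Lemma 1). We also take $f(\emptyset,\cdot)=0$, since restoring a nonnegative constant to all expected utilities only improves an approximation ratio.

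Given a policy's history, with observations $\psi$, the realization follows the prior conditioned on $\Phi\sim\psi$. Hence the expected utility of any policy equals the expected sum of $\Delta(i\mid\psi)$ over its selections, where $\psi$ is what it has observed when it selects $i$. We use this fact freely.

**Lemma 1.** *Run two policies on the same realization with termination switched off. Let $A$ and $S$ be the sets they select, and let $\psi_A$ be the observations of the first. Then*
$$\mathbb E f(S,\Phi)\le \mathbb E f(A,\Phi)+\mathbb E\sum_{i\in S}\Delta(i\mid\psi_A).$$

*Proof:* Run the second policy and then the first, each ignoring the other's observations. Adaptive monotonicity gives $\mathbb Ef(S,\Phi)\le\mathbb Ef(A\cup S,\Phi)$. Now run them in the opposite order. Each $i\in S$ is then selected at a partial realization extending $\psi_A$, so it contributes at most $\Delta(i\mid\psi_A)$. □

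## 4. The Survival-Weighted Greedy Policy

Fix integers $1\le n\le k$. Our policy has $n$ rounds, which we count down as $j=n,n-1,\dots,1$. Put
$$x_j=\frac{j}{j+k},\qquad \eta_j(\varepsilon)=\frac{\varepsilon}{k+j\varepsilon}.$$

### 4.1. Technical Lemmas

Let $\bot$ denote skipping a round, with $\delta_\bot=1$ and $\Delta(\bot\mid\psi)=0$.

**Definition 2 (Lottery).** A *lottery* $y$ is a probability distribution over $\bot$ and the unselected items. Its *survival probability*, and its *net gain* in round $j$ at $\psi$, are
$$\sigma(y)=\sum_i y_i\delta_i,\qquad G_j(y\mid\psi)=\sum_i y_i(1-x_{j-1}\delta_i)\,\Delta(i\mid\psi).$$

Consider a policy $\pi$ that draws from a lottery in each round.

**Definition 3 (Live Run).** The *live run* of $\pi$ never terminates early. Whenever $\pi$ would use the lottery $y$, the live run draws $i$ with probability $y_i\delta_i/\sigma(y)$, or draws $\bot$ if $\sigma(y)=0$. In round $j$ of the live run, let $\psi_j$ be the observations at the start of the round. Let $y_j$ be the lottery used, with survival probability $\sigma_j$ and net gain $G_j$. Set $q_n=1$, $q_{j-1}=q_j\sigma_j$ and $X_j=q_jx_j$.

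The real process is live in round $j$ with a given history with probability $q_j$ times the probability of that history in the live run. Therefore
$$f_{avg}(\pi)=\mathbb E\sum_{j=1}^n q_j\sum_i y_{j,i}\,\Delta(i\mid\psi_j).\tag{1}$$

Let $o_1,\dots,o_\ell$, with $\ell\le k$, be the sequence that $\pi^{opt}$ selects on the same realization when termination is switched off. Let $R_l=\prod_{h<l}\delta_{o_h}$ for $1\le l\le \ell+1$.

Fix a target ratio $\alpha\in(0,x_n]$. For each *level* $r\in(0,\alpha]$, define
$$S_r=\{o_l:\alpha R_l\ge r\},\qquad M_j(r)=\sum_{i\in S_r}\Delta(i\mid\psi_j).$$
Since $0=X_0\le X_1\le\dots\le X_n=x_n$, there is a unique round $\tau(r)$ with $X_{\tau(r)-1}<r\le X_{\tau(r)}$.

**Lemma 2.**
$$\alpha\, OPT_k\le f_{avg}(\pi)+\mathbb E\Big[\int_0^\alpha M_{\tau(r)}(r)\,dr-\sum_{j=1}^nq_jG_j\Big].$$

*Proof:* Let $A_r=\mathrm{dom}(\psi_{\tau(r)})$. The number $X_{j-1}$ is known before the draw in round $j$, and $R_l$ is known before $o_l$ is selected. So both $A_r$ and $S_r$ are selected by policies, and Lemma 1 gives
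$$\mathbb Ef(S_r,\Phi)\le\mathbb Ef(A_r,\Phi)+\mathbb E M_{\tau(r)}(r).$$

Integrate over $r\in(0,\alpha]$. The item $o_l$ belongs to $S_r$ on a set of levels of length $\alpha R_l$, so the left side integrates to $\alpha\,OPT_k$. The item drawn in round $j$ belongs to $A_r$ exactly when $r\le X_{j-1}=q_j\sigma_jx_{j-1}$. Hence, by (1),
$$\int_0^\alpha\mathbb Ef(A_r,\Phi)\,dr\le\mathbb E\sum_jq_jx_{j-1}\sum_iy_{j,i}\delta_i\Delta(i\mid\psi_j)=f_{avg}(\pi)-\mathbb E\sum_jq_jG_j.\qquad\square$$

The next lemma turns any set of at most $k$ items into a good lottery.

**Lemma 3.** *Fix a round $j$, a partial realization $\psi$, a number $\beta\ge1$ and a set $S$ with $|S|\le k$. There is a lottery $y$ such that*
$$\sum_{i\in S}\Delta(i\mid\psi)\le G_j(y\mid\psi)\,\sigma(y)^{\beta-1}\,\frac{(j+k)^\beta}{(j+k-1)^{\beta-1}}\,\exp\Big(\beta\Big[\sum_{i\in S}\eta_j(\varepsilon_i)-\eta_j(1)\Big]\Big).$$

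*Proof:* Items of $\mathrm{dom}(\psi)$ contribute nothing on the left, so we may remove them from $S$. Let $M$ denote the left side, and put
$$N=j+k-1,\qquad a_i=\frac1{1-x_{j-1}\delta_i},\qquad C=\sum_{i\in S}a_i\varepsilon_i.$$
We have $a_i\le N/k$, so $\sum_{i\in S}a_i=\sum_{i\in S}a_i\delta_i+C\le N+C$.

Let $y$ give probability $a_i/(N+C)$ to each $i\in S$, and the remaining probability to $\bot$. Its net gain is $M/(N+C)$ and its survival probability is $N/(N+C)$. Thus
$$M=G_j(y\mid\psi)\,\sigma(y)^{\beta-1}\,\frac{(N+C)^\beta}{N^{\beta-1}}.$$
The lemma now follows from
$$\frac{N+C}{j+k}=1+\frac{C-1}{j+k}\le\exp\Big(\frac{C}{j+k}-\eta_j(1)\Big)$$
and
$$\frac{a_i\varepsilon_i}{j+k}\le\frac{\varepsilon_i}{(j+k)(1-x_j\delta_i)}=\eta_j(\varepsilon_i).\qquad\square$$

### 4.2. Algorithm Design

The policy $\pi^{sw}$ has positive parameters $w_1,\dots,w_n$, which are fixed in Corollary 1. Put $W_j=w_1+\dots+w_j$ and $\beta_j=W_j/w_j$.

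> **Algorithm 1. Survival-weighted greedy policy $\pi^{sw}$**
>
> Start with $\psi=\emptyset$. For $j=n,n-1,\dots,1$, while the process is live:
> 1. Find a lottery $y$ that maximizes $G_j(y\mid\psi)\,\sigma(y)^{\beta_j-1}$, where $0^0=1$. If the maximum is zero, use the lottery that always draws $\bot$.
> 2. Draw $i$ from $y$. If $i\ne\bot$, select $i$ and add its state to $\psi$.

With equal parameters, the exponent is $j-1$. The policy then multiplies the net gain by the probability of reaching the last round at the current survival rate, so it takes more risk as slots run out. In the last round it selects an item of largest marginal utility. Note that $\sigma_j>0$ for all $j\ge2$.

Step 1 is a planar problem. The pair $(\sigma,G_j)$ ranges over the convex hull of at most $m+1$ points. The logarithm of the objective is concave along the upper boundary of this hull, and its stationarity condition on an edge is a linear equation. A round therefore needs at most $m$ evaluations of $\Delta$ and $O(m\log m)$ arithmetic operations.

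### 4.3. Performance Analysis

For $2\le j\le n$, define
$$c_j=\frac{W_1+\dots+W_j}{k\,W_{j-1}},\qquad d_j=\max\Big\{0,\ -\ln(1-c_j)-\frac{\beta_j}{j+k}\Big\}.$$
For $1\le j\le n$, define
$$L_j=\sum_{h=1}^jw_h\ln\frac{j\,w_h}{W_j}+\sum_{h=2}^jw_hd_h.$$
The first sum is $W_j$ times a relative entropy, so $L_j\ge0$.

**Theorem 1.** *Let $f$ be adaptive monotone and adaptive submodular. If $c_j<1$ for $2\le j\le n$, then*
$$f_{avg}(\pi^{sw})\ge\frac{n}{n+k}\,e^{-L_n/W_n}\,OPT_k.$$

*Proof:* Take $\alpha=x_ne^{-L_n/W_n}$. Fix the realization and the live run. By Lemma 2, it suffices to prove the deterministic inequality
$$\int_0^\alpha M_{\tau(r)}(r)\,dr\le\sum_{j=1}^nq_jG_j.\tag{2}$$
We treat $q_jG_j$ as the income of round $j$ and spend it on the levels, from the top down. We then show that each level $r$ is paid for by round $\tau(r)$.

**Step 1: the payments.** For $j\ge2$, let
$$K_j=\sigma_j^{\beta_j-1}\frac{(j+k)^{\beta_j}}{(j+k-1)^{\beta_j-1}},\qquad D_j(r)=K_j\exp\Big(\beta_j\Big[\sum_{i\in S_r}\eta_j(\varepsilon_i)-\eta_j(1)\Big]\Big).$$
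Also let $D_1(r)=k$. Then
$$M_j(r)\le G_jD_j(r)\quad\text{for all }j\text{ and }r.\tag{3}$$
For $j\ge2$, this follows from Lemma 3 and the choice of $y_j$. For $j=1$, it holds because $G_1$ is the largest marginal utility.

Set $P_n=\alpha$, and let $P_{j-1}$ be the smallest $P\ge0$ with $\int_P^{P_j}D_j(r)\,dr\le q_j$. We claim that
$$P_j\le X_j\quad\text{for }1\le j\le n.\tag{4}$$

Suppose that (4) holds. Then $kP_1\le q_1$, so $P_0=0$. If $r\in(P_{j-1},P_j]$, then $r\le X_j$, so $\tau(r)\le j$ and $\psi_j\subseteq\psi_{\tau(r)}$. Adaptive submodularity and (3) give $M_{\tau(r)}(r)\le G_jD_j(r)$. Integrating over $(P_{j-1},P_j]$ and summing over $j$ proves (2). It remains to prove (4).

**Step 2: a potential function.** For $j\ge2$ and $t\in[W_{j-1},W_j]$, put
$$u_t(\varepsilon)=\sum_{h<j}W_h\,\eta_h(\varepsilon)+(t-W_{j-1})\,\beta_j\,\eta_j(\varepsilon).$$
Thus $u_{W_j}=\sum_{h\le j}W_h\eta_h$, and we use this formula for $j=1$ as well. The function $u_t(\varepsilon)$ is continuous in $t$, increasing in $\varepsilon$, and zero at $\varepsilon=0$.

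If $\alpha R_{l+1}<r\le\alpha R_l$ for some $l\le \ell$, set $\xi(r)=1-\alpha R_{l+1}/r$. If $r\le\alpha R_{\ell+1}$, set $\xi(r)=0$. Define
$$U(t,r)=\sum_{i\in S_r}u_t(\varepsilon_i)-u_t(\xi(r)).$$
Informally, $U$ is a reserve for the future cost of the items already in $S_r$.

As $r$ falls from $\alpha R_l$ to $\alpha R_{l+1}$, the number $\xi(r)$ falls from $\varepsilon_{o_l}$ to $0$. So the term of $o_l$ enters $U$ gradually, and items with $\varepsilon_i=0$ contribute nothing. Hence $U$ is nonnegative, continuous and piecewise smooth, and $U(t,\alpha)=0$.

Whenever $P_j>0$, define
$$Z_j=W_j\ln\frac{X_j}{P_j}-U(W_j,P_j).$$
By the choice of $\alpha$, we have $Z_n=L_n$. We will show that
$$Z_{j-1}-Z_j\ge L_{j-1}-L_j\quad\text{whenever }j\ge2\text{ and }P_{j-1}>0.\tag{5}$$
It follows that $Z_j\ge L_j\ge0$ whenever $P_j>0$. Since $U\ge0$, this proves (4).

**Step 3: one round.** Fix $j\ge2$ with $P_{j-1}>0$. For $t\in[W_{j-1},W_j]$, define $P(t)$ by
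$$\int_{P(t)}^{P_j}D_j(r)\,dr=q_j\,\frac{W_j-t}{w_j}.$$
This function is continuous and piecewise linear, with $P(W_j)=P_j$ and $P(W_{j-1})=P_{j-1}$. Its derivative is $P'=q_j/(w_jD_j(P))>0$. Let
$$H(t)=t\ln\frac{t}{P(t)}-U(t,P(t)).$$

At a point $t$ outside the finitely many breakpoints, write
$$\xi=\xi(P(t)),\qquad \gamma=\frac{(1-\xi)\,u_t'(\xi)}{t},\qquad z=\frac{k(1-\xi)}{k+j\xi}\in[0,1],$$
where $u_t'$ is the derivative in $\varepsilon$.

We first bound $\gamma$. The sequence $W_h$ is increasing in $h$, and $k/(k+h\xi)^2$ is nonincreasing. Chebyshev's sum inequality gives
$$u_t'(\xi)\le\sum_{h\le j}\frac{W_h\,k}{(k+h\xi)^2}\le\frac{W_1+\dots+W_j}{j}\int_0^j\frac{k\,ds}{(k+s\xi)^2}=\frac{W_1+\dots+W_j}{k+j\xi}.$$
Since $t\ge W_{j-1}$, we obtain $\gamma\le c_jz<1$. By concavity of the logarithm,
$$\ln(1-\gamma)\ge z\ln(1-c_j).\tag{6}$$

Next we differentiate $H$. If $P(t)>\alpha R_{\ell+1}$, then $r\,\partial_rU=-\gamma t$ at $r=P(t)$. Otherwise $\partial_rU=0$. In both cases $r\,\partial_rU\ge-\gamma t$. Using $a-1\ge\ln a$,
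$$-H'(t)\ge(1-\gamma)\frac{tP'}{P}-1-\ln\frac tP+\partial_tU\ \ge\ \ln(1-\gamma)+\ln P'+\partial_tU.$$
The last two terms are
$$\ln P'=\ln\frac{q_j}{w_jK_j}-\beta_j\Big[\sum_{i\in S_P}\eta_j(\varepsilon_i)-\eta_j(1)\Big],\qquad\partial_tU=\beta_j\Big[\sum_{i\in S_P}\eta_j(\varepsilon_i)-\eta_j(\xi)\Big].$$
The sums over the optimal policy's items cancel, and $\eta_j(1)-\eta_j(\xi)=z/(j+k)$. Together with (6), this gives
$$-H'(t)\ge\ln\frac{q_j}{w_jK_j}+z\Big(\frac{\beta_j}{j+k}+\ln(1-c_j)\Big)\ge\ln\frac{q_j}{w_jK_j}-d_j.$$

Integrate over $[W_{j-1},W_j]$, using $w_j\beta_j=W_j$ and $w_j(\beta_j-1)=W_{j-1}$:
$$H(W_{j-1})-H(W_j)\ge w_j\ln\frac{q_j}{w_j}-W_{j-1}\ln\frac{\sigma_j}{j+k-1}-W_j\ln(j+k)-w_jd_j.$$
Finally,
$$Z_j=H(W_j)+W_j\ln\frac{q_j\,j}{(j+k)W_j},\qquad Z_{j-1}=H(W_{j-1})+W_{j-1}\ln\frac{q_j\sigma_j(j-1)}{(j+k-1)W_{j-1}}.$$
When we subtract, all logarithms of $q_j$, $\sigma_j$, $j+k$ and $j+k-1$ cancel. What remains is
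$$Z_{j-1}-Z_j\ge W_{j-1}\ln\frac{j-1}{W_{j-1}}-W_j\ln\frac j{W_j}-w_j\ln w_j-w_jd_j=L_{j-1}-L_j.$$
This is (5). □

We now choose parameters that are nearly equal and make every $d_j$ negligible.

**Corollary 1.** *Let $w_j=\min\{1,\ 1.6-j/k\}$. For all $n\le k$,*
$$f_{avg}(\pi^{sw})\ge\big(0.9906-O(1/k)\big)\frac n{n+k}\,OPT_k.$$
*If $n\le0.6k$, the number $0.9906$ can be replaced by $1$. The implied constants are absolute.*

*Proof:* We may assume that $k$ is large. For $s\in(0,1]$, let
$$\omega(s)=\min\{1,1.6-s\},\qquad W(s)=\int_0^s\omega,\qquad I(s)=\int_0^sW,$$
$$c(s)=\frac{I(s)}{W(s)},\qquad g(s)=\frac{W(s)}{\omega(s)(1+s)}.$$
Uniformly in $j\ge2$, we have $c_j=c(j/k)+O(1/k)$ and $\beta_j/(j+k)=g(j/k)+O(1/k)$. For $j\le0.6k$, this follows from $\beta_j=j$ and $c_j=\frac{j(j+1)}{2k(j-1)}$. For larger $j$, it follows by Riemann sums.

We claim that $F(s)=g(s)+\ln(1-c(s))$ is nonnegative. Direct evaluation gives the following values.

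| $s$ | 0.6 | 0.7 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|
| $g(s)$ | 3/8 | 139/306 | 13/24 | 9/14 | 23/30 |
| $c(s)$ | 3/10 | 1469/4170 | 239/585 | 89/190 | 367/690 |
| $F(s)$ exceeds | 0.018 | 0.019 | 0.016 | 0.010 | 0.007 |

On $[0,0.6]$, the function $F(s)=s/(1+s)+\ln(1-s/2)$ is concave and nonnegative at both ends, so it is nonnegative throughout.

On $[0.6,1]$, we have
$$g(s)=\frac12+\frac{11}{26(1.6-s)}-\frac{57}{65(1+s)},$$
so $g''\le 11/(13\cdot0.6^3)<4$. Also $c'=1-I\omega/W^2$. Since $I\ge sW/2$ and $W\le s$, the logarithmic derivative of $I\omega/W^2$ is
$$\frac WI-\frac1\omega-\frac{2\omega}W\le\frac{2(1-\omega)}s-\frac1\omega<0,$$
where the last step uses $2\omega(1-\omega)\le1/2<s$. Thus $c$ is convex, $c<0.54$, and $\ln(1-c)$ is concave. Hence $F''<4$. Between adjacent table entries, $F$ lies at most $4(0.1)^2/8=0.005$ below its linear interpolant. This proves the claim.

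Consequently $c_j<1$ and $d_j=O(1/k)$ for all $j$. If $n\le0.6k$, the first sum in $L_n$ vanishes, and Theorem 1 gives the second statement.

If $n>0.6k$, then $L_n/W_n=\Lambda(n/k)/W(n/k)+O(1/k)$, where
$$\Lambda(s)=\int_0^s\omega\ln\omega+W(s)\ln\frac{s}{W(s)}.$$
Put $v=W/(s\omega)\ge1$, so that $\Lambda'=\omega\,(v-1-\ln v)$. The function $v$ equals $1$ up to $0.6$, and beyond that point $(\ln v)'\ge1/\omega-(1-\omega)/s>0$. So $\Lambda/W$ is a running weighted average of a nondecreasing function. Its maximum is therefore
$$\frac{\Lambda(1)}{W(1)}=\frac{-0.16-0.18\ln0.6}{0.92}-\ln0.92<0.00942.$$
Since $e^{-0.00942}>0.9906$, Theorem 1 gives the first statement. □

**Corollary 2.** *Adaptive cascade submodular maximization has a polynomial-time $0.495$ approximation under every cardinality constraint, and also without one.*

*Proof:* By Corollary 1 with $n=k$, there is an absolute constant $k_0$ such that $\pi^{sw}$ achieves $0.495$ for all $k\ge k_0$. Without a constraint, take $n=k=\max\{m,k_0\}$.

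For $k<k_0$, we use the sparse sampling theorem of Kearns et al. (2002). It applies to a Markov decision process with a simulator, rewards in $[0,\rho]$ and a fixed discount factor below one. For any fixed $\zeta>0$, it implements a policy within $\zeta\rho$ of the optimal discounted value. The time per step is polynomial in the number of actions and independent of the number of states.

Apply it with rewards $\Delta(i\mid\psi)$, discount factor $1-1/(4k)$, $\zeta=1/4$ and $\rho=\max_i\Delta(i\mid\emptyset)\le OPT_k$. The optimal discounted value is at least $\frac34OPT_k$, so the resulting policy earns at least $\frac12OPT_k$. □

## 5. Hardness of Approximation

We now show that the factor $n/(n+k)$ cannot be improved.

**Theorem 2.** *Fix a rational $\nu\in(0,1]$ and $\zeta>0$. Unless NP ⊆ BPP, no randomized polynomial-time policy with $n=\nu k$ selections earns $\big(\frac{n}{n+k}+\zeta\big)OPT_k$ on every adaptive monotone and adaptive submodular instance. This holds even when:*

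- *$f(\cdot,\phi)$ is monotone and submodular for every realization $\phi$;*
- *one item has continuation probability $0$ and all others have continuation probability $1$;*
- *marginal utilities can be computed, and conditional priors sampled, in polynomial time.*

*In particular, no constant ratio above $1/2$ is achievable for $n=k$.*

*Proof:* We reduce from gap set cover. For every constant $\lambda\ge 2$, given a universe $\mathcal U$, a family $\mathcal C$ of subsets and an integer $t\le|\mathcal C|$, it is NP-hard to distinguish the following cases (Bellare et al. 1993):

- YES: some $t$ sets cover $\mathcal U$.
- NO: no collection of at most $\lambda t$ sets covers $\mathcal U$.

Take a large integer $\lambda$ for which $\nu\lambda$ is an integer. Put $k=\lambda t$ and $n=\nu k$.

**The instance.** Choose a prime $p$ with $2k^2<p<4k^2$. Draw a uniformly random *secret* $\mathbf s\in\{1,\dots,2k\}^k\subseteq\mathbb F_p^k$. Given $\mathbf s$, draw the following independently and uniformly:

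- a polynomial $Q$ of degree at most $n-1$, with coefficients in $\mathbb F_p^k$, subject to $Q(0)=\mathbf s$;
- vectors $\mathbf r_u\in\mathbb F_p^k$ for $u\in\mathcal U$, subject to $\sum_u\mathbf r_u=\mathbf s$.

There are three kinds of items.

1. Each $A\in\mathcal C$ is a *key item*, with continuation probability $1$. Its state is $(\mathbf r_u)_{u\in A}$.
2. Each pair $i=(a,b)\in\{1,\dots,k\}\times\{1,\dots,2k\}$ is an *ordinary item*, with continuation probability $1$. It is *good* if $\mathbf s_a=b$ and *bad* otherwise. Its state says whether it is good and also gives $Q(\theta_i)$. Here the $\theta_i$ are fixed, distinct, nonzero elements of $\mathbb F_p$.
3. The *final item* $i_0$ has continuation probability $0$. Its state is $\mathbf s$.

Let $\mathrm{good}(S)$ and $\mathrm{bad}(S)$ count the good and bad items in $S$. Define
$$f(S,\phi)=\mathrm{good}(S)+\min\big\{n,\ \mathrm{bad}(S)+n\cdot\mathbf 1[i_0\in S]\big\}.$$
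For each realization, this function is monotone and submodular.

**Adaptive submodularity.** Let $S=\mathrm{dom}(\psi)$ and $i\notin S$. We claim that $f(S\cup\{i\},\phi)-f(S,\phi)$ is the same for all realizations $\phi\sim\psi$ in the support of the prior.

- For a key item, it is $0$.
- For the final item, it is $n-\min\{n,\mathrm{bad}(S)\}$, which is determined by $\psi$.
- For an ordinary item, when $i_0\notin S$ and $\mathrm{bad}(S)<n$, it is $1$ whether the item is good or bad.
- For an ordinary item in the remaining case, it is $1$ if the item is good and $0$ otherwise. Here $\psi$ contains either $\mathbf s$ or $n$ values of $Q$, so it determines $\mathbf s$.

Thus $\Delta(i\mid\psi)$ equals this common value. It is nonnegative and computable in polynomial time. If $\psi\subseteq\psi'$, choose $\phi\sim\psi'$ in the support. Submodularity of $f(\cdot,\phi)$ gives $\Delta(i\mid\psi)\ge\Delta(i\mid\psi')$.

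**The conditional prior.** Call $\psi$ *uninformed* if it omits $i_0$, contains fewer than $n$ ordinary items, and its key items do not cover $\mathcal U$. Given $\mathbf s$, the values of $Q$ and the vectors $\mathbf r_u$ revealed by such a set of items are independent and uniform. So, conditioned on an uninformed $\psi$, the secret is uniform among the vectors consistent with the observed good and bad labels.

Every other $\psi$ determines $\mathbf s$, directly, by interpolation or by summation. In both cases we can sample $\mathbf s$, and then sample $Q$ and $(\mathbf r_u)$ by linear algebra. With fair coins, this can be done with exponentially small error.

**The YES case.** Select $t$ key items that cover $\mathcal U$ and recover $\mathbf s$. Then select $k-t-1$ good items, followed by $i_0$. This shows that
$$OPT_k\ge n+k-t-1.$$

**The NO case.** Consider any policy with at most $n\le \lambda t$ selections. Before each selection its observations are uninformed, because selecting $i_0$ ends the process and no $n$ keys cover $\mathcal U$. A newly selected ordinary item is therefore good with probability at most $1/(2k-n)\le1/k$. The expected number of good items is at most $1$, so the policy earns at most $n+1$.

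**The gap.** For large enough $\lambda$,
$$\frac{n+1}{n+k-t-1}\le\frac{\nu\lambda+1}{(1+\nu)\lambda-2}\le\frac{\nu}{1+\nu}+\frac\zeta2.$$
A policy with the stated guarantee would earn at least $n+1+\zeta/2$ in the YES case and at most $n+1$ in the NO case. Utilities lie in $[0,n+k]$, so polynomially many simulations would distinguish the two cases with bounded error. □

For these continuation probabilities, the drop from $1-1/e$ to $1/2$ needs all three features of the problem:

- Without termination, the adaptive greedy policy achieves $1-1/e$.
- Without the cardinality constraint, one can select every item and place $i_0$ last.
- Without random states, one obtains $1-1/e$ from the better of two greedy solutions: one omits $i_0$, and the other treats $i_0$ as already chosen and places it last.

The last approach fails in the adaptive setting because the state of $i_0$ cannot be observed in advance.

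## 6. Conclusion

For adaptive monotone and adaptive submodular utilities, the best polynomial-time ratio for cascade maximization under a cardinality constraint lies between $0.495$ and $1/2$, unless NP ⊆ BPP. When the policy has at most $0.6$ times as many slots as the optimum, our bounds meet asymptotically at $n/(n+k)$.

Two questions remain. The first is whether $1/2$ itself is attainable at $n=k$. The second is whether the narrower class of adaptive cascade submodular functions allows a better ratio. Our policy applies to that class, but we do not claim that the instances of Theorem 2 belong to it.
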